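# Heraclius: the Byzantine failure patterns that admit dimension-free aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized Byzantine model of Xie, Koyejo and Gupta, each coordinate of the gradient may have its own set of corrupted workers. We determine the failure patterns under which the mean gradient can be recovered with dimension-free error, meaning a constant times the largest directional standard deviation of the correct gradients. For any family of patterns closed under relabeling the workers, this is possible exactly when the uncorrupted entries contain a fractional majority with a fixed margin and bounded $\gamma_2$ factorization norm. Whenever it is possible, one semidefinite program achieves it in polynomial time, possibly with a larger constant, without knowing the pattern. Under a stability condition that extends honest majority, not knowing the corrupted positions costs at most a squaring of the error constant, up to a constant factor. The square is necessary.

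## 1 Introduction

In synchronous distributed training, a server receives an $m\times d$ matrix in each iteration. Row $i$ is the gradient of worker $i$, and the server wants the mean of the rows. In the classic Byzantine model [3, 23], an attacker replaces $\varepsilon m$ whole rows. Xie, Koyejo and Gupta [22] observed that failures of links and server shards need not respect rows. Their generalized model lets the attacker replace $\varepsilon m$ entries in every column, so that no worker need be intact. They bounded the errors of the trimmed mean and of their rule Phocas in this model, with the aim of avoiding the curse of dimensionality.

Those bounds involve the trace $V$ of the gradient covariance, which can be $d$ times its largest eigenvalue $\sigma^2$. In the classic model the trace can be avoided: error $O(\sigma\sqrt\varepsilon)$ is achievable in polynomial time [6, 21]. In the unrestricted generalized model it cannot (Proposition 1).

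Failures caused by a few shards, racks or packets lie between these two models. They may touch every worker, which invalidates the classic guarantees. They also have structure, which coordinate-wise rules ignore and which the server may not know. This leaves two questions. Which failure patterns permit error $O(\sigma)$? Can a server exploit such a pattern without being told what it is?

This paper answers both. The contributions are as follows.

- **A characterization.** A family of patterns closed under relabeling the workers permits error $O(\sigma)$ exactly when its patterns have soft majorities with a fixed margin and bounded $\gamma_2$ norm (Theorem 1).
- **One efficient rule.** A semidefinite program with two scalar parameters achieves error $O(\sigma)$ on every such family (Theorem 3).
- **The price of unknown positions.** Suppose that a server which is told the corrupted positions can achieve error $\Gamma\sigma$, stably in the sense of Definition 6. Then our rule achieves $O(\Gamma+\Gamma^2)\sigma$ without being told. No rule does better in general (Corollary 1 and Proposition 2).

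## 2 Model

We minimize a function $F:\mathbb R^d\to\mathbb R$ with $m$ workers. In each iteration the correct gradients form the rows of $X\in\mathbb R^{m\times d}$. The server receives a corrupted matrix $Y$ and updates
$$x^{t+1}=x^t-h\,\mathrm{Aggr}(Y).$$

For $a,b\in\mathbb R^m$ we use the normalized notation
$$\langle a,b\rangle=\frac1m\sum_i a_ib_i,\qquad |a|^2=\langle a,a\rangle .$$
The *density* of a set of workers is its size divided by $m$. The symbol $\|\cdot\|$ denotes the ordinary Euclidean or spectral norm, and $\circ$ denotes the entrywise product. We write $\mathbf 1$ for an all-ones vector or matrix, and $X_j$ for column $j$ of $X$.

The mean of the rows is $\mu(X)$, and $X^\circ=X-\mathbf 1\mu(X)^\top$. We put
$$\sigma(X)=\frac{\|X^\circ\|}{\sqrt m},\qquad V(X)=\sum_j|X_j^\circ|^2 .$$
Thus $\sigma(X)^2$ and $V(X)$ are the largest eigenvalue and the trace of the empirical covariance. No distributional assumption is made outside Section 4.4.

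## 3 Byzantine resilience

**Definition 1 (Failure pattern).** A pattern is a set $\Omega\subseteq[m]\times[d]$. Under $\Omega$, the received matrix $Y$ equals $X$ outside $\Omega$ and is arbitrary on $\Omega$. A family $\mathcal F$ may contain patterns of different sizes $(m,d)$. It is *anonymous* if, for every $\Omega\in\mathcal F$ and every permutation $\pi$ of the workers, it contains $\pi\Omega=\{(\pi(i),j):(i,j)\in\Omega\}$.

The classic and generalized models are both anonymous families.

**Definition 2 (Dimension-free resilience).** A rule is *$C$-resilient* on $\mathcal F$ if
$$\|\mathrm{Aggr}(Y)-\mu(X)\|\le C\,\sigma(X)$$
for every $\Omega\in\mathcal F$, every $X$, and every $Y$ that equals $X$ outside $\Omega$. It is *dimension-free* on $\mathcal F$ if this holds for some finite $C$.

Randomization does not help, since a randomized rule can be replaced by its expectation. We first record that some restriction on the patterns is needed. Proofs are given in the appendix.

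**Proposition 1.** Let $1/\varepsilon\ge3$ be an integer. For every $d$ there is an $m$ such that any rule that is $C$-resilient against $\varepsilon m$ corruptions per column has $C\ge\sqrt{\varepsilon d/(1-\varepsilon)}$.

The right restriction involves two standard factorization norms [9, 19].

**Definition 3 (Factorization norms).** A matrix $P$ *dominates* $Z\in\mathbb R^{m\times d}$ if $Z_jZ_j^\top\preceq P$ for all $j$. Minimizing over such $P$, let
$$\gamma_2(Z)^2=\min_P\max_iP_{ii},\qquad \gamma_F(Z)^2=\min_P\frac{\operatorname{tr}P}{m}.$$

Equivalently, $\gamma_2(Z)\le A$ when $Z_{ij}=a_i\cdot b_j$ for vectors with $\|a_i\|\le A$ and $\|b_j\|\le1$. The rank is not restricted.

**Definition 4 (Soft majority).** A soft majority for $\Omega$ with margin $c>0$ is a matrix $Q\in[0,1]^{m\times d}$ that vanishes on $\Omega$ and has all column means at least $\frac12+c$.

A soft majority may discard correct entries in order to have a smaller norm. The main result is the following.

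**Theorem 1 (Characterization).** For an anonymous family $\mathcal F$, the following are equivalent.

1. Some rule, with unlimited computation, is dimension-free on $\mathcal F$.
2. There are $c>0$ and $A<\infty$ such that every $\Omega\in\mathcal F$ has a soft majority $Q$ with margin $c$ and $\gamma_2(Q)\le A$.
3. The polynomial-time rule Heraclius (Definition 7), with one fixed choice of its two parameters, is dimension-free on $\mathcal F$.

## 4 Weighting-based aggregation

### 4.1 Weightings

The quantitative results use a normalized form of soft majorities, in which negative entries are allowed. Throughout, $\Gamma,\eta>0$.

**Definition 5 (Weighting).** A $(\Gamma,\eta)$-weighting of $\Omega$ is a matrix $W$ that vanishes on $\Omega$ and satisfies
$$\langle W_j,\mathbf 1\rangle=1\ \text{ and }\ |W_j-\mathbf 1|\le\eta\ \text{ for all }j,\qquad \gamma_F(W-\mathbf 1)\le\Gamma .$$

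**Lemma 1.** Let $Q\in[0,1]^{m\times d}$ vanish on $\Omega$ and have column means at least $1-\varepsilon$, where $\varepsilon<\frac12$. Dividing each column by its mean gives a weighting with
$$\eta=\sqrt{\varepsilon/(1-\varepsilon)}<1,\qquad \Gamma=2\min\{\gamma_F(Q),\gamma_F(\mathbf 1-Q)\}.$$

The condition $\eta<1$ therefore extends honest majority. Weightings describe what a server can do when it is told where the failures are.

**Definition 6 (Informed rule).** An informed rule for $\Omega$ is any function of the entries of $X$ outside $\Omega$. It is *$(\Gamma,\eta)$-accurate* if its distance from $\mu(X)$ is at most
$$\Gamma\,\sigma(X')+\eta\sqrt{V(X'')}$$
for every $X$ and every decomposition $X=X'+X''$.

The second term asks for stability under perturbations of small total variance. Averaging the surviving entries of each column has error at most $\sqrt{\varepsilon/(1-\varepsilon)}\sqrt{V(X)}$. An accurate rule combines a bound of this kind with a dimension-free one.

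**Theorem 2 (Known positions).** If $\Omega$ has a $(\Gamma,\eta)$-weighting, it has a $(\Gamma,\eta)$-accurate informed rule. Conversely, if it has such a rule, then it has a $(\Gamma/\sqrt\alpha,\ \eta/\sqrt{1-\alpha})$-weighting for every $\alpha\in(0,1)$.

### 4.2 Beyond known positions

Without knowing $\Omega$, the server can look for weights $\mathbf 1-Z$ and a center $t$ whose weighted residuals $(1-Z_{ij})(Y_{ij}-t_j)$ have small spectral norm. This search is not convex, because of the products $t_jZ_{ij}$. Each product involves only one column, however, so we relax the columns separately by replacing numbers with vectors. The rule is named after the emperor who succeeded Phocas.

**Definition 7 (Heraclius).** Fix $\Gamma>0$ and $\eta\in(0,1)$. The variables are a number $s^2$, an $m\times m$ matrix $P$, and Euclidean vectors $o_j,t_j,z_{ij},v_{ij}$ for $i\in[m]$ and $j\in[d]$. Put
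$$n_{ij}=Y_{ij}(o_j-z_{ij})-t_j+v_{ij}.$$
Minimize $s^2$ subject to the following constraints.

- **(C1)** For all $j$: $\|o_j\|=1$ and $\sum_iz_{ij}=\sum_iv_{ij}=\sum_in_{ij}=0$.
- **(C2)** For all $j$ and all real $a,b$:
$$\frac1m\sum_i\|az_{ij}-bv_{ij}\|^2\le\frac{1+\eta}2\,\|ao_j-bt_j\|^2 .$$
- **(C3)** $\mathrm{Gram}(z_{1j},\dots,z_{mj})\preceq P$ for all $j$, and $\operatorname{tr}P\le4\Gamma^2m$.
- **(C4)** $\sum_j\mathrm{Gram}(n_{1j},\dots,n_{mj})\preceq s^2mI$.

The output is the vector $(o_j\cdot t_j)_{j\in[d]}$.

Here $o_j$ stands for the number $1$, and $v_{ij}$ stands for the product $t_jZ_{ij}$. The rule needs neither $\Omega$ nor $\sigma(X)$.

**Theorem 3 (Bounded error).** Let $\eta<1$. On every pattern that has a $(\Gamma,\eta)$-weighting,
$$\|\mathrm{Heraclius}(Y)-\mu(X)\|\le\frac{200\,\Gamma(1+\Gamma)}{(1-\eta)^2}\,\sigma(X).$$

Taking $\alpha=(1-\eta^2)/2$ in Theorem 2 gives the comparison with an informed server.

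**Corollary 1.** Let $\eta<1$. With parameters depending only on $(\Gamma,\eta)$, Heraclius is $O_\eta(\Gamma+\Gamma^2)$-resilient on all patterns that have a $(\Gamma,\eta)$-accurate informed rule.

Neither the square nor the condition $\eta<1$ can be removed.

**Proposition 2.** Let $1/\varepsilon\ge3$ and $K\ge1$ be integers, and put $\eta=\sqrt{\varepsilon/(1-\varepsilon)}$ and $\Gamma=\eta\sqrt K$. There are two patterns, each with a $(\Gamma,\eta)$-weighting, such that any rule that is $C$-resilient on both has $C\ge\max\{\Gamma,\Gamma^2\}$. There are also two patterns with $(1,1)$-weightings on which no finite $C$ is possible.

### 4.3 Necessity of soft majorities

The next theorem extracts a soft majority from an arbitrary resilient rule. It assumes no stability.

**Theorem 4 (Necessity).** Let $C\ge1$, and suppose that some rule is $C$-resilient on all relabelings $\pi\Omega$ of a pattern $\Omega$. Then $\Omega$ has a soft majority $Q$ with margin $1/(288C^2)$ and
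$$\gamma_2(Q)\le\exp(O(C^{17})).$$

The bound does not depend on $m$ or $d$. It cannot be made polynomial in $C$.

**Proposition 3.** For every large integer $t$ there is a pattern with two properties. Some rule is $4t^4$-resilient on all its relabelings, and every $(\Gamma,\eta)$-weighting of it with $\eta<1$ has $\Gamma\ge e^{\Omega(t)}$.

Theorem 1 now follows. Theorem 4 gives (1)⇒(2), Lemma 1 and Theorem 3 give (2)⇒(3), and (3)⇒(1) is immediate.

### 4.4 Convergence analysis

**Theorem 5.** Let $F$ be $L$-smooth with minimum value $F^*$, and let $h\le1/L$. In each iteration, conditionally on the past, let the correct gradients be independent and unbiased, with total variance at most $V$ each, and let $\mathbb E\,\sigma(X)^2\le\bar\sigma^2$. The attacker may see $X$ and choose any pattern that has a $(\Gamma,\eta)$-weighting, where $\eta<1$. With $C$ the constant of Theorem 3, SGD with Heraclius satisfies
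$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le\frac{2(F(x^0)-F^*)}{hT}+\frac{2V}m+2C^2\bar\sigma^2 .$$

For i.i.d. Gaussian noise with largest covariance eigenvalue $\lambda$, one can take $\bar\sigma^2=3\lambda+2V/m$. The trace then enters only through $V/m$, as it does without failures. In the bounds of [22], its coefficient does not decay with $m$ at a fixed corruption rate.

### 4.5 Time complexity

Constraint (C2) is a $2\times2$ matrix inequality. Heraclius is therefore a semidefinite program in $s^2$, $P$ and $d$ Gram matrices of order $2m+2$, with $O(dm^2)$ scalar variables. For rational inputs, the bound of Theorem 3 is attained up to an additive $\xi$ in time polynomial in the input length and $\log(1/\xi)$. Details are in Section 8.3.

## 5 Examples

Assume that each column has at most $\varepsilon m$ corrupted entries, with $\varepsilon\le\frac13$. Applying Lemma 1 to $Q=\mathbf 1-\mathbf 1_\Omega$ gives the following bounds. All the partitions are unknown to the server and may change between iterations.

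| Failure pattern | Bound on $\gamma_F(\mathbf 1_\Omega)$ | Error divided by $\sigma$ |
|---|---|---|
| Classic failures | $\sqrt\varepsilon$ | $O(\sqrt\varepsilon)$ |
| Coordinates form $K$ arbitrary shards, each with its own Byzantine workers | $\sqrt{\varepsilon K}$ | $O(\sqrt{\varepsilon K}+\varepsilon K)$ |
| Coordinates form packets, and the average worker has $t$ corrupted packets | $\sqrt t$ | $O(\sqrt t+t)$ |
| Workers form racks, and each coordinate has at most $t$ corrupted racks | $\sqrt t$ | $O(t)$ |

For the first three rows, take $P=\sum zz^\top$ over the distinct columns $z$ of $\mathbf 1_\Omega$. For the last, take $P=t\sum_r\mathbf 1_r\mathbf 1_r^\top$ over the racks. The patterns in Proposition 2 have $K$ shards, so the second row is optimal up to a constant over all sizes $(m,d)$, when $1/\varepsilon$ is an integer.

A weighting need not come from a partition. Label both the workers and the coordinates by $\{\pm1\}^n$, and corrupt $(x,y)$ when $x\cdot y=n/2$. Then $W_{xy}=1-2x\cdot y/n$ is a $(2,2/\sqrt n)$-weighting.

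**Limitations.** Heraclius is slower than the nearly linear trimmed mean, and it has not been tested experimentally. Its guarantee is optimal in the worst case over patterns with a given weighting norm. A rule designed for one particular family can have a much better guarantee, as Proposition 3 shows.

## 6 Related work

The generalized model is due to Xie, Koyejo and Gupta [22]. The results above relate to three other lines of work.

- **Whole-row corruption.** Dimension-free estimation under bounded covariance was obtained in [6, 21], and with breakdown point $1/2$ in [24]. For classic failures, Definition 2 is close to the spectral robustness criterion of [1, 11]. Reweighting samples to reduce a spectral norm is standard [4], and Heraclius replaces the weight vector by a matrix of bounded factorization norm. Turning an identifiability proof into a relaxation follows [15, 18].
- **Entrywise corruption.** Statisticians call this cellwise contamination [2, 17]. The closest work is by Liu, Park, Rekatsinas and Tzamos [20]. They prove dimension-dependent Gaussian lower bounds, of which Proposition 1 is a simple analogue. Their positive results use linear structure in the data, while ours use structure in the failures and allow arbitrary data. Hu and Reingold [16] combine missing entries at known positions with outlying rows. For Gaussian linear regression with a budget per coordinate, missing and corrupted entries have the same optimal error up to constants [5]. Proposition 2 shows that they differ for mean estimation with structured patterns.
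- **General adversaries.** Considering the union of two admissible failure sets goes back to adversary structures [14]. Theorem 2 uses the duality method of optimal recovery [8], and the iteration in Theorem 4 is in the spirit of weak regularity [10].

We know of no earlier characterization of the entrywise patterns that permit dimension-free aggregation. See [7] for background on robust estimation.

## 7 Conclusion

For anonymous families, dimension-free aggregation is possible exactly when there are soft majorities of fixed margin and bounded factorization norm. It is then possible in polynomial time. Whether the bound of Theorem 3 can be attained in nearly linear time remains open.

## 8 Appendix

### 8.1 Basic lemmas

The following properties of the two norms are standard.

**Lemma 2.** The functions $\gamma_F\le\gamma_2$ are norms. Neither increases when rows are permuted or set to zero, when columns are deleted or repeated, or when columns are multiplied by numbers in $[-1,1]$. Moreover:

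1. $|Z_j|\le\gamma_F(Z)$, with equality for a single column, and $\gamma_F(Z^\circ)\le\gamma_F(Z)$.
2. $\gamma_F^2$ and $\gamma_2^2$ are subadditive when matrices are placed side by side.
3. $\gamma_2(Z\circ Z')\le\gamma_2(Z)\gamma_2(Z')$.
4. $\|Z\circ M\|\le\gamma_2(Z)\|M\|$.
5. $\sum_j\langle Z_j,M_j\rangle^2\le\gamma_F(Z)^2\|M\|^2/m$.

*Proof.* Let $P$ and $P'$ dominate $Z$ and $Z'$. Then $P/\alpha+P'/(1-\alpha)$ dominates $Z+Z'$, and optimizing over $\alpha\in(0,1)$ gives the triangle inequality. The column operations preserve domination. For any matrix $B$, the matrix $BPB^\top$ dominates $BZ$, which handles the row operations and centering. Taking traces in $Z_jZ_j^\top\preceq P$ completes (1).

For (2) use $P+P'$. For (3) use $P\circ P'$ and the Schur product theorem. The same theorem gives
$$(Z\circ M)(Z\circ M)^\top\preceq P\circ(MM^\top)\preceq\|M\|^2(P\circ I),$$
which proves (4). The sum in (5) is at most $\operatorname{tr}(PMM^\top)/m^2$. ∎

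**Proof of Lemma 1.** Let $f_j$ be the mean of $Q_j$, and let $W_j=Q_j/f_j$. Since $|Q_j|^2\le f_j$,
$$|W_j-\mathbf 1|^2=|W_j|^2-1\le\frac1{f_j}-1\le\frac\varepsilon{1-\varepsilon}.$$
Also $W_j-\mathbf 1=Q_j^\circ/f_j$, where $f_j>\frac12$ and $Q^\circ=-(\mathbf 1-Q)^\circ$. Lemma 2(1) gives the bound on $\Gamma$. ∎

**Lemma 3.** If a rule is $C$-resilient on $\{\Omega,\Omega'\}$, then $\|\mu(D)\|\le C\sigma(D)$ for every $D$ supported on $\Omega\cup\Omega'$.

*Proof.* Let $Y$ be zero on $\Omega$ and equal to $D$ elsewhere. Outside $\Omega'$, it agrees with the zero matrix, so the rule must output $0$. Outside $\Omega$, it agrees with $D$, which gives the claim. ∎

### 8.2 Known positions

**Lemma 4.** Suppose that $\|\mu(D)\|\le\Gamma\sigma(D')+\eta\sqrt{V(D'')}$ whenever $D=D'+D''$ is supported on $\Omega$. Then $\Omega$ has a $(\Gamma/\sqrt\alpha,\eta/\sqrt{1-\alpha})$-weighting for every $\alpha\in(0,1)$.

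*Proof.* Let $\mathcal C$ be the closed convex set of triples $(Z,P,b)$ such that $Z=1$ on $\Omega$, every column of $Z$ has mean zero, $\operatorname{tr}P\le\Gamma^2m$, and
$$\begin{pmatrix}P&Z_j\\Z_j^\top&b_j\end{pmatrix}\succeq0\quad\text{for all }j.$$
On $\mathcal C$, define the nonnegative convex functions
$$\psi_j=\alpha b_j+(1-\alpha)|Z_j|^2/\eta^2 .$$

Fix a probability vector $p$ with positive entries, and put $u_j=\sqrt{p_j}$. On matrices supported on $\Omega$, the functional $D\mapsto u\cdot\mu(D)$ is bounded by the seminorm
$$\inf_{D=D'+D''}\Big(\Gamma\sigma(D')+\eta\sqrt{V(D'')}\Big).$$
By Hahn–Banach, it extends to a functional $D\mapsto\sum_j\langle G_j,D_j\rangle$ on all matrices, with the same bound.

Agreement on $\Omega$ gives $G_{ij}=u_j$ there. The seminorm vanishes on matrices with constant columns, so each $G_j$ has mean zero. The separate bounds by $\Gamma\sigma$ and $\eta\sqrt V$ give
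$$\|G\|_*\le\Gamma\sqrt m,\qquad\sum_j|G_j|^2\le\eta^2,$$
where $\|\cdot\|_*$ is the nuclear norm.

Set $Z_j=G_j/u_j$, $P=\Gamma\sqrt m\,(GG^\top)^{1/2}$ and $b_j=Z_j^\top P^+Z_j$. This triple lies in $\mathcal C$, and
$$\sum_jp_jb_j=\frac{\|G\|_*}{\Gamma\sqrt m}\le1,\qquad\sum_jp_j|Z_j|^2\le\eta^2 .$$
Hence $\inf_{\mathcal C}\sum_jp_j\psi_j\le1$. Since $\psi_j\ge0$, this extends to all probability vectors by mixing with the uniform one.

The minimax theorem now gives $\inf_{\mathcal C}\max_j\psi_j\le1$. The infimum is attained because the sublevel sets are compact. At a minimizer, $P/\alpha$ dominates $Z$ and $|Z_j|^2\le\eta^2/(1-\alpha)$. Take $W=\mathbf 1-Z$. ∎

**Proof of Theorem 2.** Given $W$, output $(\langle W_j,X_j\rangle)_j$. The error in coordinate $j$ is $\langle W_j-\mathbf 1,X_j^\circ\rangle$. Bound the contribution of $X'$ by Lemma 2(5), and that of $X''$ by Cauchy–Schwarz.

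Conversely, an accurate informed rule outputs $0$ on the zero matrix, and hence on every matrix supported on $\Omega$. The hypothesis of Lemma 4 follows. ∎

### 8.3 Heraclius

Put $\delta=1-\eta$. We first improve the weighting by discarding a few workers. This step is used only in the analysis.

**Lemma 5.** A pattern with a $(\Gamma,\eta)$-weighting, where $\eta<1$, has a $(2\Gamma,\sqrt{1-\delta/2})$-weighting $\widetilde W$ with $\gamma_2(\widetilde W)\le23(1+\Gamma)/\delta$.

*Proof.* Let $P$ dominate $W-\mathbf 1$, with $\operatorname{tr}P\le\Gamma^2m$. Put $\tau=20(1+\Gamma)/\delta$ and $H=\{i:P_{ii}>\tau^2\}$. Writing $r^2$ for the density of $H$, we have
$$r\le\Gamma/\tau\le\min\{\delta,\Gamma\}/20 .$$
Let $c_j=\langle W_j,\mathbf 1_{H^c}\rangle$. Since $|W_j|^2\le1+\eta^2\le2$, we have $|1-c_j|\le\sqrt2\,r\le\delta/14$. In particular $c_j^{-2}\le1+\delta/6$.

Define $\widetilde W_j=(\mathbf 1_{H^c}\circ W_j)/c_j$. This vanishes on $\Omega$, has mean $1$, and satisfies
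$$|\widetilde W_j-\mathbf 1|^2\le(1+\eta^2)(1+\delta/6)-1\le\eta+\delta/3\le1-\delta/2 .$$
Furthermore,
$$c_j(\widetilde W_j-\mathbf 1)=\mathbf 1_{H^c}\circ(W_j-\mathbf 1)-\mathbf 1_H+(1-c_j)\mathbf 1 .$$
Lemma 2 gives $\gamma_F(\widetilde W-\mathbf 1)\le\frac{14}{13}(\Gamma+r+\sqrt2\,r)\le2\Gamma$. It also gives $\gamma_2(\widetilde W)\le\frac{14}{13}(\tau+1)\le23(1+\Gamma)/\delta$. ∎

**Proof of Theorem 3.** Let $W=\mathbf 1-Z$ be the weighting from Lemma 5. Let $P^*$ dominate $Z$, with $\operatorname{tr}P^*\le4\Gamma^2m$. Write $\mu=\mu(X)$, $\sigma=\sigma(X)$, $S=23(1+\Gamma)/\delta$ and $M=W\circ X^\circ$. Lemma 2 gives
$$\|M\|\le S\sigma\sqrt m,\qquad\sum_j\langle Z_j,X_j^\circ\rangle^2\le4\Gamma^2\sigma^2. \tag{1}$$

*Step 1: the optimum is small.* Take $P=P^*$ and the one-dimensional vectors
$$o_j=1,\qquad z_{ij}=Z_{ij},\qquad t_j=\langle W_j,X_j\rangle,\qquad v_{ij}=t_jZ_{ij}.$$
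Because $W$ vanishes on $\Omega$, we have $n_{ij}=W_{ij}(X_{ij}-t_j)$. Constraints (C1)–(C3) hold, since $(1+\eta)/2=1-\delta/2$.

The matrix $(n_{ij})$ equals $M+W\operatorname{diag}(\mu-t)$. By (1), $\|\mu-t\|\le2\Gamma\sigma$. Since $|W_j|^2\le2$, the second summand has Frobenius norm at most $3\Gamma\sigma\sqrt m$. The optimal value therefore satisfies
$$s\le(S+3\Gamma)\sigma. \tag{2}$$

*Step 2: every feasible point is accurate.* Fix any feasible point, and put
$$e_j=\mu_jo_j-t_j,\qquad g_{ij}=\mu_jz_{ij}-v_{ij}.$$
Whenever $W_{ij}\ne0$ we have $Y_{ij}=X^\circ_{ij}+\mu_j$, and so
$$n_{ij}=X^\circ_{ij}(o_j-z_{ij})+e_j-g_{ij}.$$
Multiply by $W_{ij}=1-Z_{ij}$ and average over $i$. The quantities $n_{ij}$, $g_{ij}$ and $X^\circ_{ij}$ each sum to zero over $i$. Rearranging gives
$$e_j+\frac1m\sum_iZ_{ij}g_{ij}=-\frac1m\sum_iZ_{ij}n_{ij}+\langle Z_j,X_j^\circ\rangle o_j+\frac1m\sum_iM_{ij}z_{ij}. \tag{3}$$

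By Cauchy–Schwarz and (C2) with $(a,b)=(\mu_j,1)$,
$$\Big\|\frac1m\sum_iZ_{ij}g_{ij}\Big\|\le(1-\delta/2)\|e_j\|.$$
The left side of (3) thus has norm at least $\frac\delta2\|e_j\|$.

For the first term on the right, $Z_jZ_j^\top\preceq P^*$ and (C4) give
$$\sum_j\Big\|\frac1m\sum_iZ_{ij}n_{ij}\Big\|^2\le\frac1{m^2}\operatorname{tr}\Big(P^*\sum_j\mathrm{Gram}(n_{1j},\dots,n_{mj})\Big)\le4\Gamma^2s^2 .$$
The second term is bounded by (1). For the third, (C3) and (1) give
$$\sum_j\Big\|\frac1m\sum_iM_{ij}z_{ij}\Big\|^2\le\frac{\operatorname{tr}(PMM^\top)}{m^2}\le4\Gamma^2S^2\sigma^2 .$$
Consequently,
$$\Big(\sum_j\|e_j\|^2\Big)^{1/2}\le\frac{4\Gamma}\delta\,(s+\sigma+S\sigma). \tag{4}$$

The error in coordinate $j$ is $|o_j\cdot e_j|\le\|e_j\|$. At the optimum, (2) gives $s+\sigma+S\sigma\le50(1+\Gamma)\sigma/\delta$, which completes the proof. ∎

**Running time.** A constant column of $Y$ is handled by setting $z_{ij}=v_{ij}=0$. For every other column, use (C1) to eliminate $t_j$, $z_{mj}$ and $v_{mj}$. The feasible region is bounded once $s^2$ is capped above its value at the point $z=v=0$.

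There is a strictly feasible point of polynomial bit size. Take the remaining $z_{ij}$ small, linearly independent and orthogonal to $o_j$. Take $v_{ij}=\mu(Y)_jz_{ij}+w_{ij}$, with much smaller $w_{ij}$ in new orthogonal directions. Take $P=\Gamma^2I$ and $s$ large.

The ellipsoid method [13] therefore finds a feasible point with objective within any $\xi'>0$ of the optimum, in time polynomial in the input length and $\log(1/\xi')$. Inequality (4) applies to that point.

### 8.4 Necessity

Assume the hypothesis of Theorem 4, and put
$$B=3C,\qquad c=\frac1{16B^2},\qquad A=288B^4 .$$
The first lemma finds usable entries outside any set of workers that is not yet a clear majority.

**Lemma 6.** Let $R\subseteq[m]$ have density at most $\frac12+c$. There is a nonnegative matrix $U$ that vanishes on $\Omega$, satisfies $\gamma_2(U)\le A$, and has in each column at least $cm/2$ entries $U_{ij}\ge1$ with $i\notin R$.

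*Proof.* Choose $\pi$ so that $R\cap\pi R$ has density at most $2c$. By Lemma 3 and the inequality $\sigma(D'+D'')\le\sigma(D')+\sqrt{V(D'')}$, Lemma 4 applies to $\Omega\cup\pi\Omega$ with $\Gamma=\eta=C$. Taking $\alpha=\frac12$ gives a matrix $W$ that vanishes on this union, has column means $1$, and satisfies $\gamma_F(W)\le1+\sqrt2\,C\le B$. In particular $|W_j|\le B$.

Let $P$ dominate $W$, with $\operatorname{tr}P\le B^2m$. The set $H=\{i:P_{ii}>9B^4\}$ has density at most $1/(9B^2)$. Hence $E=H\cup(R\cap\pi R)$ has density at most $1/(4B^2)$. By Cauchy–Schwarz, $\langle W_j,\mathbf 1_{E^c}\rangle\ge\frac12$.

Let $\rho_j$ be the density of $G_j=\{i\notin E:W_{ij}\ge\frac14\}$. Then $\frac12\le\frac14+B\sqrt{\rho_j}$, so $\rho_j\ge c$.

Let $\widehat W$ be $W$ with the rows in $H$ set to zero, and let $\widehat W'_{ij}=\widehat W_{\pi(i),j}$. Both matrices vanish on $\Omega$ and have $\gamma_2$ norm at most $3B^2$. Put
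$$U=16\big(\widehat W\circ\widehat W+\widehat W'\circ\widehat W'\big).$$
Then $\gamma_2(U)\le A$ by Lemma 2(3).

Each $i\in G_j$ lies outside $R$ or outside $\pi R$. In the first case $U_{ij}\ge1$. In the second case $\pi^{-1}(i)\notin R$ and $U_{\pi^{-1}(i),j}\ge1$. One of the two cases covers at least half of $G_j$. ∎

Lemma 6 uses the same set $R$ for all columns. The next lemma lets us sort the columns into classes for which this is enough.

**Lemma 7.** If $\gamma_2(M)\le A'$, the columns of $M$ can be partitioned into at most $(1+8A'/\xi)^{16A'^2/\xi^2}$ classes, each of diameter at most $\xi$ in the norm $|\cdot|$.

*Proof.* Let $P$ dominate $M$, with $\operatorname{tr}P\le A'^2m$. Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue above $m\xi^2/16$. Its rank $r$ is at most $16A'^2/\xi^2$.

Every column satisfies $|(I-\Pi)M_j|\le\xi/4$ and $|\Pi M_j|\le A'$. Cover the ball of radius $A'$ in the range of $\Pi$ by at most $(1+8A'/\xi)^r$ balls of radius $\xi/4$, and classify the columns by $\Pi M_j$. ∎

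**Proof of Theorem 4.** We recursively process pairs $(J,M)$, where $J$ is a set of columns and $M$ is a nonnegative matrix on those columns that vanishes on $\Omega$. Start with $([d],0)$, and track the potential
$$\phi(M_j)=\frac1m\sum_i\min\{M_{ij},1\}\in[0,1].$$

To process $(J,M)$, apply Lemma 7 with $\xi=\sqrt c/8$. In each class, choose a representative column $w$ and put $R=\{i:w_i\ge\frac12\}$. Any column of the class differs from $w$ by $\frac14$ or more on at most $16\xi^2m=cm/4$ rows. There are two cases.

- If $R$ has density above $\frac12+c$, declare the class finished. Each of its columns is at least $\frac14$ on a set of density at least $\frac12+\frac{3c}4$.
- Otherwise, take $U$ from Lemma 6 and process the class with the matrix $M+U$. In each column, at least $cm/4$ rows have both $M_{ij}<\frac34$ and $U_{ij}\ge1$. The potential of every column therefore rises by at least $c/16$.

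The depth is at most $16/c$, so every matrix $M$ that occurs has $\gamma_2(M)\le A':=16A/c=O(C^6)$. Each use of Lemma 7 creates at most $\exp(O(C^{15}))$ classes. The number of finished classes is thus at most $\exp(O(C^{17}))$.

On each finished class, define
$$Q_{ij}=1-e^{-\tau M_{ij}},\qquad \tau=4\ln(4/c).$$
These entries lie in $[0,1]$ and vanish on $\Omega$. Every column mean is at least
$$\Big(\frac12+\frac{3c}4\Big)\Big(1-\frac c4\Big)\ge\frac12+\frac c2=\frac12+\frac1{288C^2}.$$
Expanding the exponential and using Lemma 2(3) gives $\gamma_2(Q)\le e^{\tau A'}$ on each class. Joining the classes by Lemma 2(2) gives $\gamma_2(Q)\le\exp(O(C^{17}))$. ∎

### 8.5 Lower bounds

**Proof of Proposition 1.** Let $N=1/\varepsilon$. Index the workers by $x\in[N]^K$ and the coordinates by $k\in[K]$. Let $D$ be the indicator matrix of the pattern $\{(x,k):x_k=1\}$. The columns of $D^\circ$ are orthogonal, so
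$$\sigma(D)=\sqrt{\varepsilon(1-\varepsilon)},\qquad\|\mu(D)\|=\varepsilon\sqrt K .$$
Apply Lemma 3 with $K=d$. ∎

**Proof of Proposition 2.** Keep the matrix $D$ above, for which $\|\mu(D)\|/\sigma(D)=\Gamma$. Index the workers by pairs $(x,x')$ and the coordinates by pairs $(k,k')$. Let $\Omega$ consist of the entries with $x_k=1$, and $\Omega'$ of those with $x'_{k'}=1$.

For either pattern, the normalized indicator of the correct entries has $K$ distinct columns, each at distance $\eta$ from $\mathbf 1$. It is therefore a $(\Gamma,\eta)$-weighting.

The matrix with entries $D_{xk}$ is supported on $\Omega$ and has the same ratio $\|\mu\|/\sigma$ as $D$. Lemma 3 gives $C\ge\Gamma$. Next, let
$$E_{(x,x'),(k,k')}=D^\circ_{xk}D^\circ_{x'k'}-\varepsilon^2 .$$
Outside $\Omega\cup\Omega'$ both factors equal $-\varepsilon$, so $E$ vanishes there. Also $E^\circ=D^\circ\otimes D^\circ$. Thus $\sigma(E)=\varepsilon(1-\varepsilon)$ and $\|\mu(E)\|=\varepsilon^2K$, and Lemma 3 gives $C\ge\Gamma^2$.

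For the last claim, let the two patterns corrupt complementary halves of the workers. Each has a $(1,1)$-weighting. The all-ones matrix is supported on their union and has $\sigma=0$, so Lemma 3 excludes every finite $C$. ∎

**Proof of Proposition 3.** *The pattern.* Let $K=\lfloor e^{t/200}\rfloor$. Choose $R_1,\dots,R_K\subseteq[t]$ by including each element independently with probability $\frac13$. For a permutation $\tau$ of $[t]$, call $k$ *$\tau$-free* if $R_k\cap\tau R_k=\emptyset$.

There are at least $t/3$ disjoint sets of the form $\{r,\tau(r)\}$, so $k$ is $\tau$-free with probability at most $(8/9)^{t/3}\le e^{-t/27}$. The probability that some $\tau$ has $t$ free indices is at most $t!\,(Ke^{-t/27})^t$. By Hoeffding's inequality, the probability that some $R_k$ has more than $0.4t$ elements is at most $Ke^{-2t/225}$. Both bounds tend to zero, so we can fix sets for which neither event occurs.

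The workers are the pairs $(r,x)\in[t]\times[3]^K$, and $r$ is called the rack. Let $S_k$ be the set of workers with $r\in R_k$. In column $k$, the pattern $\Omega$ corrupts the workers outside $S_k$ that have $x_k=1$.

*A resilient rule.* Fix a permutation $\pi$ of the workers. The fractions of each rack that $\pi$ sends to each rack form a doubly stochastic matrix. This matrix is a convex combination of at most $t^2$ permutation matrices. Hence there is a $\tau$ such that $\pi$ sends at least a $t^{-2}$ fraction of each rack $r$ into rack $\tau(r)$.

If $k$ is not $\tau$-free, then $S_k\cap\pi S_k$ has density at least $t^{-3}$. Let $W_k$ be its indicator divided by its density. The matrix with columns $\mathbf 1_{S_k}$ has $\gamma_2$ norm at most $\sqrt t$, as in the rack example of Section 5. By Lemma 2(3), these columns of $W$ have $\gamma_2$ norm at most $t^4$.

For each of the fewer than $t$ remaining columns, let $W_k$ be the normalized indicator of the workers that are correct under both $\Omega$ and $\pi\Omega$. They have density at least $\frac13$, so $|W_k|^2\le3$. Altogether $\gamma_F(W)\le2t^4$.

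For $D$ supported on $\Omega\cup\pi\Omega$, we have $\mu(D)_k=-\langle W_k,D_k^\circ\rangle$. Hence $\|\mu(D)\|\le2t^4\sigma(D)$, and the same holds for the union of any two relabelings.

Consider the rule that chooses $X'$ of least $\sigma$ among the matrices agreeing with $Y$ outside some relabeling, and outputs $\mu(X')$. Its error is at most $2t^4\sigma(X-X')\le4t^4\sigma(X)$.

*Every weighting is large.* Let $W$ be a weighting of $\Omega$ with $\eta<1$. Then $\langle W_k,\mathbf 1_{S_k}\rangle\le\sqrt{2\cdot0.4}<0.9$. Define
$$M_k=\mathbf 1_{S_k^c}\circ\big(\mathbf 1_{\{x_k\ne1\}}-\tfrac23\mathbf 1\big).$$
These columns are orthogonal and satisfy $|M_k|\le1$. Since $W$ vanishes on $\Omega$,
$$\langle W_k,M_k\rangle=\tfrac13\langle W_k,\mathbf 1_{S_k^c}\rangle\ge\tfrac1{30}.$$
Lemma 2(5) gives $\gamma_F(W)\ge\sqrt K/30$, so $\Gamma\ge\sqrt K/30-1$. ∎

### 8.6 Convergence analysis

**Proof of Theorem 5.** Let $g^t$ be the output of Heraclius. Conditionally on the past, $\mathbb E\|\mu(X)-\nabla F(x^t)\|^2\le V/m$. Theorem 3 then gives
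$$\mathbb E\|g^t-\nabla F(x^t)\|^2\le\frac{2V}m+2C^2\bar\sigma^2 .$$
As in [22], smoothness and $h\le1/L$ imply
$$F(x^{t+1})\le F(x^t)-\frac h2\|\nabla F(x^t)\|^2+\frac h2\|g^t-\nabla F(x^t)\|^2 .$$
Take expectations and sum over $t$. ∎

For the Gaussian case, let $G$ be the noise matrix. The Chevet–Gordon inequality [12] gives $\mathbb E\|G\|\le\sqrt{m\lambda}+\sqrt V$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|\le\lambda$. Since $\sigma(X)\le\|G\|/\sqrt m$, it follows that $\mathbb E\,\sigma(X)^2\le3\lambda+2V/m$.
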